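\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm,bbm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\BB}{\mathbb{B}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\Ind}{\mathbbm{1}}
\newcommand{\bj}{\bm{j}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bT}{\bm{T}}
\newcommand{\bt}{\bm{t}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\br}{\bm{r}}
\newcommand{\be}{\bm{e}}
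\newcommand{\bmm}{\bm{m}}
\newcommand{\one}{\bm{1}}
\newcommand{\zero}{\bm{0}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{A Short Proof of the Weak Limit of Immersion Posteriors\\ for Multivariate Monotone Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Wang and Ghosal found the weak limit of the posterior distribution of a multivariate monotone density at an interior point, when a Dirichlet histogram is made monotone by a min-max operation over blocks. Their proof localizes the optimal block by large and small deviation estimates. We prove the same theorem, under the same assumptions, without these estimates. With a suitable weight, the indicators of all blocks have a square-integrable envelope, so one standard central limit theorem controls the noise on blocks of every size. The min-max operation then passes to the limit by a deterministic subsequence argument, and its hypothesis holds for the Gaussian limit by Kolmogorov's zero-one law. The method of moments gives the conditional statement. We also show that the limiting distributions have no atoms, which gives the convergence at every threshold and the limiting coverage at every credibility level.
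\vskip 0.3cm

\noindent
{\bf Keywords:} Block isotonization; Credible intervals; Immersion posterior; Limiting coverage; Weighted empirical process.
\end{abstract}

\section{Introduction}\label{sec:introduction}

The pointwise behavior of monotone density estimators is well understood in one dimension. The limit distribution of the Grenander estimator \cite{Grenander} was found in \cite{PrakasaRao}, and the switching relation of \cite{Groeneboom} reduces it to an argmax problem. In several dimensions, a tractable procedure is to take a max-min or min-max of averages over rectangular blocks, as proposed for regression in \cite{Fokianos}. Han and Zhang \cite{HanZhang} derived its limit distribution. Their key step is a two-sided localization, in which every side of the optimal block is bounded in probability from above and from below. The confidence intervals of \cite{DengHanZhang} rest on the same technique, and a localization of the optimal intervals is also used in recent work on total variation denoising \cite{TVD}.

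On the Bayesian side, one may keep a conjugate prior and impose monotonicity by transforming the posterior samples \cite{LinDunson}. The limiting coverage of the resulting credible intervals was obtained in \cite{CG1,CG2} for univariate regression functions and densities. Wang and Ghosal used block operations as the transformation, which they call an immersion map, for multivariate regression in \cite{WGreg} and for multivariate densities in \cite{WG}. The central result of \cite{WG}, Theorem~4.1, identifies the weak limit of the immersion posterior at a point. Its proof, the only one known to us, follows \cite{HanZhang}. It uses two functional central limit theorems on compact sets, one of them conditional on the data, then multiparameter maximal inequalities, a pointwise contraction rate, and the two-sided localization. It also imports the localization of the Gaussian limit from \cite{HanZhang} and a convergence lemma for random measures from \cite{WGreg}.

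The purpose of this paper is to give a simpler proof of that theorem. It rests on two observations. First, after rescaling, the indicator of a block $[-\bu,\bv]$ divided by $\prod_k(1+u_k+v_k)$ is at most $\prod_k(1+|t_k|)^{-1}$, which is square-integrable on $\RR^d$. A single unconditional central limit theorem therefore covers all blocks at once. Secondly, thin blocks need no estimate at finite sample sizes. A lower bound for a min-max requires only lower semicontinuity, and an upper bound requires only one good choice of the outer variable. The two bounds meet if the inner supremum of the \emph{limit} is infinite on the boundary of the orthant, and this follows from a zero-one law. Thus we need neither a preliminary contraction rate nor deviation estimates for the optimal block. Beyond elementary probability, we use two textbook theorems, both stated in the appendix, and no result of \cite{HanZhang,WGreg,WG}. The theorems of \cite{WG} on global contraction and testing are separate results and are not considered here.

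Several ingredients have earlier sources. That the bias excludes large blocks and the noise excludes thin ones is the insight of \cite{HanZhang}, which we use in qualitative form. The vanishing of low-order mixed derivatives, reproved in Lemma~\ref{lem:bias}, is their Lemma~1. Exponential weights are familiar from the Bayesian bootstrap \cite{Rubin,Lo}. Replacing a conditional law by conditionally independent replicates goes back to \cite{Hoeffding}; see \cite{BK}. The subsequence argument in Lemma~\ref{lem:minmax} is the usual one for epi-convergence and lopsided convergence \cite{JofreWets}. Shifting a Gaussian process to exclude atoms is also a known device; cf.\ \cite{Ylvisaker,CCJN}.

Section~\ref{sec:setup} describes the model, and Section~\ref{sec:pointwise} states the theorem and its consequence for coverage. Both are proved in Section~\ref{sec:proof}. Appendix~\ref{sec:appendix} contains an elementary bound and the two quoted theorems.

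\section{Setup, prior and posterior}\label{sec:setup}

{\it Notations}.
Vectors in $\RR^d$ are in bold, $\be_k$ is the $k$th unit vector, and $\one=\sum_k\be_k$. The order $\preceq$, the product $\circ$ and quotients of vectors are coordinatewise. We use the standard multi-index notations $\bmm!$, $\bt^{\bmm}$, $\partial^{\bmm}$, and write $[\bj_1:\bj_2]=\{\bj\in\ZZ^d:\bj_1\preceq\bj\preceq\bj_2\}$. The relation $a_n\ll b_n$ means $a_n/b_n\to0$, and $\rightsquigarrow$ is weak convergence in the sense of \cite{VW}.

Let $\cQ=[0,\infty)^d$, $\cQ^\circ=(0,\infty)^d$ and $\partial\cQ=\cQ\setminus\cQ^\circ$. For $(\bu,\bv)\in\cQ^2$, put
\[
[-\bu,\bv]=\prod_{k=1}^d[-u_k,v_k],\qquad
\lambda(\bu,\bv)=\prod_{k=1}^d(u_k+v_k),\qquad
w(\bu,\bv)=\prod_{k=1}^d(1+u_k+v_k).
\]
Let $\cD=\{(\bu,\bv)\in\cQ^2:\lambda(\bu,\bv)>0\}$. Let $\BB$ be the Banach space of functions $y:\cQ^2\to\RR$ with finite norm $\|y\|_w=\sup|y|/w$.

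{\it Prior and posterior}.
The data $\DD_n=(\bX_1,\ldots,\bX_n)$ are i.i.d.\ with density $g_0:[0,1]^d\to[0,\infty)$, and $\P_0$ is their law. Cut the $k$th side of the cube into $J_k$ equal intervals, closed on the right, where $J_k$ is deterministic and depends on $n$. This gives $K=\prod_kJ_k$ bins $I_{\bj}$, $\bj\in[\one:\bJ]$. The prior is the law of $g=K\sum_{\bj}\theta_{\bj}\Ind_{I_{\bj}}$, where $(\theta_{\bj})$ is Dirichlet with positive parameters $(\alpha_{\bj})$. Under the posterior $\Pi(\cdot|\DD_n)$, the vector $(\theta_{\bj})$ is Dirichlet with parameters $(\alpha_{\bj}+N_{\bj})$, where $N_{\bj}$ counts the observations in $I_{\bj}$.

\section{Coverage of pointwise credible intervals}\label{sec:pointwise}

Fix $\bx_0\in(0,1)^d$, and let $I_{\bj_0}$ be the bin containing it. Write $g[\bj_1:\bj_2]$ for the average of $g$ over the block $\bigcup\{I_{\bj}:\bj\in[\bj_1:\bj_2]\}$. The values at $\bx_0$ of the three immersion maps are
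\[
g^{(1)}(\bx_0)=\min_{\bj_1\preceq\bj_0}\max_{\bj_2\succeq\bj_0}g[\bj_1:\bj_2],\qquad
g^{(2)}(\bx_0)=\max_{\bj_2\succeq\bj_0}\min_{\bj_1\preceq\bj_0}g[\bj_1:\bj_2],
\]
and their mean $g^{(3)}(\bx_0)$. They are denoted by $g^\star$, $g^\dagger$ and $\bar g$ in \cite{WG}. Set
\[
\omega_n=n^{-1/(2+\sum_k\eta_k^{-1})},\qquad
\br_n=(\omega_n^{1/\eta_1},\ldots,\omega_n^{1/\eta_d}),\qquad
\kappa(\bmm)=\sum_{k=1}^d m_k/\eta_k,
\]
where the positive integers $\eta_k$ are specified in the second assumption below.

\begin{assumption}\label{ass:prior}
There is a constant $a_1$ such that $\alpha_{\bj}\le a_1$ for all $\bj$ and $n$.
\end{assumption}

\begin{assumption}\label{ass:smooth}
The density $g_0$ is nonincreasing in each coordinate. For each $k$, $\partial_k^mg_0(\bx_0)=0$ for $1\le m<\eta_k$, and $\partial_k^{\eta_k}g_0(\bx_0)\ne0$. Uniformly for $\bt$ in bounded sets,
\[
g_0(\bx_0+\br_n\circ\bt)=\sum_{\kappa(\bmm)\le1}\frac{\partial^{\bmm}g_0(\bx_0)}{\bmm!}(\br_n\circ\bt)^{\bmm}+o(\omega_n).
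\]
\end{assumption}

Let $H_1$ and $H_2$ be independent centered Gaussian processes on $\cQ^2$, each with covariance $\lambda(\bu\wedge\bu',\bv\wedge\bv')$. Each is a white noise evaluated on $[-\bu,\bv]$, that is, a sum of $2^d$ independent Brownian sheets, and we take continuous versions. On $\cD$, define
\begin{align}
b(\bu,\bv)&=\sum_{\kappa(\bmm)=1}\frac{\partial^{\bmm}g_0(\bx_0)}{(\bmm+\one)!}\prod_{k=1}^d\frac{v_k^{m_k+1}-(-u_k)^{m_k+1}}{u_k+v_k},\label{eq:b}\\
U(\bu,\bv)&=\sqrt{g_0(\bx_0)}\,\frac{H_1(\bu,\bv)+H_2(\bu,\bv)}{\lambda(\bu,\bv)}+b(\bu,\bv).\nonumber
\end{align}
The drift $b$ is a polynomial, so it extends to $\cQ^2$. Put
\[
W^{(1)}=\inf_{\bu\succeq\zero}\sup_{\bv\succeq\zero}U(\bu,\bv),\qquad
W^{(2)}=\sup_{\bv\succeq\zero}\inf_{\bu\succeq\zero}U(\bu,\bv),\qquad
W^{(3)}=\frac{W^{(1)}+W^{(2)}}2.
\]
Here and below, an inner extremum runs over the values for which $(\bu,\bv)\in\cD$. The proof will show that restricting both variables to $\cQ^\circ$ gives the same random variables almost surely.

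\begin{theorem}[Theorem 4.1 of \cite{WG}]\label{thm:main}
Suppose that Assumptions~\ref{ass:prior} and~\ref{ass:smooth} hold, that $J_k\gg r_{n,k}^{-1}$ for every $k$, and that $\prod_kJ_k\ll n\omega_n$. Then, for $l=1,2,3$ and every $z\in\RR$,
\[
\Pi\big(\omega_n^{-1}(g^{(l)}(\bx_0)-g_0(\bx_0))\le z\,\big|\,\DD_n\big)\rightsquigarrow\P(W^{(l)}\le z\,|\,H_1).
\]
\end{theorem}

Let $Q^{(l)}_{n,\gamma}=\inf\{z:\Pi(g^{(l)}(\bx_0)\le z|\DD_n)\ge1-\gamma\}$ and $Z_B^{(l)}=\P(W^{(l)}\le0|H_1)$.

\begin{corollary}[Corollary 4.2 of \cite{WG}]\label{cor:coverage}
Under the same conditions, for $l=1,2,3$ and every $\gamma\in(0,1)$,
\begin{align*}
\P_0\big(g_0(\bx_0)\le Q^{(l)}_{n,\gamma}\big)&\to\P(Z_B^{(l)}\le1-\gamma),\\
\P_0\big(Q^{(l)}_{n,1-\gamma/2}\le g_0(\bx_0)\le Q^{(l)}_{n,\gamma/2}\big)&\to\P(\gamma/2\le Z_B^{(l)}\le1-\gamma/2).
\end{align*}
\end{corollary}

Some displays in Section~4 of \cite{WG} contain misprints. We have taken the drift \eqref{eq:b} and the normalization of the block averages from Section~6 of that paper, and corrected the definition of $Z_B^{(3)}$ and the index of the lower quantile.

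\section{Proofs}\label{sec:proof}

The conditions of Theorem~\ref{thm:main} are in force throughout. Let $\bT_i=(\bX_i-\bx_0)/\br_n$, $\sigma^2=g_0(\bx_0)$ and $\rho_n=\prod_kr_{n,k}$, so that $n\rho_n\omega_n^2=1$. In the rescaled coordinates, the blocks containing $I_{\bj_0}$ are, up to null sets, the rectangles $[-\bu,\bv]$ with $\bu$ and $\bv$ in the respective grids
\[
\cU_n=\Big\{\frac{\bx_0-(\bj-\one)/\bJ}{\br_n}:\bj\in[\one:\bj_0]\Big\},\qquad
\cV_n=\Big\{\frac{\bj/\bJ-\bx_0}{\br_n}:\bj\in[\bj_0:\bJ]\Big\}.
\]
We have $\cU_n\times\cV_n\subset\cD$. Since $J_kr_{n,k}\to\infty$ and $\bx_0$ is interior, every point of $\cQ$ is a limit of points $\bu_n\in\cU_n$, and also of points $\bv_n\in\cV_n$.

The bias of a block average is described by
\begin{equation}\label{eq:bn}
p_n(\bt)=\frac{g_0(\bx_0+\br_n\circ\bt)-g_0(\bx_0)}{\omega_n},\qquad
b_n(\bu,\bv)=\int_{[0,1]^d}p_n\big(\bm{s}\circ\bv-(\one-\bm{s})\circ\bu\big)\,\d\bm{s}.
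\end{equation}
Thus $b_n(\bu,\bv)$ is the average of $p_n$ over $[-\bu,\bv]$, and is defined whenever this rectangle lies in the rescaled cube. As $p_n$ is nonincreasing, $b_n$ is nondecreasing in $\bu$ and nonincreasing in $\bv$. For $y\in\BB$, put
\[
F_n^y=y/\lambda+b_n,\qquad F^y=y/\lambda+b,
\]
\[
\Phi_n^{(1)}(y)=\min_{\bu\in\cU_n}\max_{\bv\in\cV_n}F_n^y(\bu,\bv),\qquad
\Phi^{(1)}(y)=\inf_{\bu\succeq\zero}\sup_{\bv\succeq\zero}F^y(\bu,\bv).
\]
Define $\Phi_n^{(2)}$ and $\Phi^{(2)}$ by reversing the order of the two extrema, and $\Phi_n^{(3)}$ and $\Phi^{(3)}$ by averaging. Then $W^{(l)}=\Phi^{(l)}(G)$, where $G=\sigma(H_1+H_2)$.

The first two lemmas treat the bias and the noise. The next two allow us to pass from $\Phi_n^{(l)}$ to $\Phi^{(l)}$. All assertions about sequences hold along subsequences as well.

\begin{lemma}\label{lem:bias}
We have $\sigma>0$, the functions $p_n$ converge uniformly on bounded sets to a polynomial, and $b_n\to b$ uniformly on bounded sets. Moreover, $b_n(\bu_n,\bv_n)\to+\infty$ if $\|\bu_n\|\to\infty$ with $\bv_n$ bounded, and $b_n(\bu_n,\bv_n)\to-\infty$ if $\|\bv_n\|\to\infty$ with $\bu_n$ bounded. These two limits also hold with $b$ in place of $b_n$.
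\end{lemma}

\begin{proof}
Let $\kappa_0\le1$ be the least value of $\kappa(\bmm)$ over $\bmm\ne\zero$ with $\partial^{\bmm}g_0(\bx_0)\ne0$, and let $p(\bt)=\sum_{\kappa(\bmm)=\kappa_0}\partial^{\bmm}g_0(\bx_0)\bt^{\bmm}/\bmm!$. By Assumption~\ref{ass:smooth}, $\omega_n^{1-\kappa_0}p_n\to p$ uniformly on bounded sets. Hence $p$ is a nonzero nonincreasing polynomial.

Suppose that $\kappa_0<1$. Then $p$ vanishes on every coordinate axis, so a minimal coordinate subspace on which $p\not\equiv0$ involves two coordinates $i\ne j$. For $\bt$ in this subspace with $t_i>0>t_j$, minimality and monotonicity give
\[
0=p(\bt-t_j\be_j)\le p(\bt)\le p(\bt-t_i\be_i)=0.
\]
Thus $p$ vanishes on a nonempty open part of the subspace, hence on all of it, a contradiction. So $\kappa_0=1$ and $p_n\to p$. Integrating monomials shows that $b$ is the integral in \eqref{eq:bn} with $p$ in place of $p_n$, and $b_n\to b$ follows.

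The function $t\mapsto p(t\be_k)$ is a nonzero nonincreasing multiple of $t^{\eta_k}$, so $p(-\be_k)>0>p(\be_k)$. In particular, $g_0(\bx_0)>g_0(\bx_0+r_{n,k}\be_k)\ge0$ for large $n$. Every other monomial of $p$ has degree less than $\eta_k$ in $t_k$. Therefore, for fixed $a>0$,
\[
c^{-\eta_k}\,b(c\be_k,a\one)\to p(-\be_k)/(\eta_k+1)>0\qquad\text{as }c\to\infty.
\]
If $\|\bu_n\|\to\infty$ and $\bv_n\preceq a\one$, then for each $c>0$ and all large $n$, monotonicity gives
\[
b_n(\bu_n,\bv_n)\ge\min_kb_n(c\be_k,a\one)\to\min_kb(c\be_k,a\one).
\]
Letting $c\to\infty$ proves the first limit. The second follows in the same way from $p(\be_k)<0$, and the argument applies equally to $b$.
\end{proof}

Let $\zeta_{i,\nu}$, $i,\nu\ge1$, be independent standard exponential variables, independent of the data. The index $\nu$ will label posterior draws. Define
\[
\xi_{n,\nu}(\bu,\bv)=\omega_n\sum_{i=1}^n\big\{\zeta_{i,\nu}\Ind_{[-\bu,\bv]}(\bT_i)-\P_0(\bT_i\in[-\bu,\bv])\big\},
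\]
and put $G_\nu=\sigma(H_1+H_{2,\nu})$, where the $H_{2,\nu}$ are independent copies of $H_2$, independent of $H_1$.

\begin{lemma}\label{lem:clt}
For every $L\ge1$, $(\xi_{n,1},\ldots,\xi_{n,L})\rightsquigarrow(G_1,\ldots,G_L)$ in $\BB^L$, and the limit is tight. In particular, $G\in\BB$ almost surely.
\end{lemma}

\begin{proof}
Let $\phi_{\bu,\bv}=\Ind_{[-\bu,\bv]}/w(\bu,\bv)$. Since $|t_k|\le u_k+v_k$ on $[-\bu,\bv]$,
\begin{equation}\label{eq:envelope}
0\le\phi_{\bu,\bv}(\bt)\le\bar\phi(\bt):=\prod_{k=1}^d(1+|t_k|)^{-1},\qquad\int_{\RR^d}\bar\phi^2=2^d.
\end{equation}
As $\omega_n=(n\rho_n)^{-1/2}$, the variables $\xi_{n,\nu}(\bu,\bv)/w(\bu,\bv)$ form the empirical process of the i.i.d.\ vectors $(\bX_i,\zeta_{i,1},\ldots,\zeta_{i,L})$ indexed by the functions
\[
f_{n,\bu,\bv,\nu}=\rho_n^{-1/2}\zeta_\nu\,\phi_{\bu,\bv}(\bT),\qquad(\bu,\bv)\in\cQ^2,\quad1\le\nu\le L.
\]
We check the conditions of Lemma~\ref{lem:VW}, using that $\bT$ has density $\rho_ng_0(\bx_0+\br_n\circ\bt)\le\rho_ng_0(\zero)$.

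The subgraph of $\phi_{\bu,\bv}$ is the union of a fixed half-space and a rectangle in $\RR^{d+1}$, so these functions form a VC-subgraph class. After composing with the map $\bX\mapsto\bT$ and multiplying by the single function $\rho_n^{-1/2}\zeta_\nu$, the VC index stays bounded in $n$ \cite[Lemma~2.6.18]{VW}.

Take the semimetric $\varrho=\|\phi_{\bu,\bv}-\phi_{\bu',\bv'}\|_2+\Ind\{\nu\ne\nu'\}$. The map $(\bu,\bv)\mapsto\phi_{\bu,\bv}\in\LL_2(\RR^d)$ is continuous, and it vanishes at infinity because $\|\phi_{\bu,\bv}\|_2^2\le1/w(\bu,\bv)$. Hence the index set is totally bounded. Approximating $\bu$ and $\bv$ from above by rational vectors gives the measurability condition. Two functions $f,f'$ whose indices are at distance $\varrho<1$ satisfy $\E(f-f')^2\le2g_0(\zero)\varrho^2$.

With $\bar\zeta=\sum_{\nu\le L}\zeta_\nu$, an envelope is $\bar f_n=\rho_n^{-1/2}\bar\zeta\,\bar\phi(\bT)\le\sqrt n\,\omega_n\bar\zeta$. By \eqref{eq:envelope}, $\E\bar f_n^2\le2^dg_0(\zero)\E\bar\zeta^2$, and
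\[
\E\big[\bar f_n^2\Ind\{\bar f_n>\epsilon\sqrt n\}\big]\le2^dg_0(\zero)\,\E\big[\bar\zeta^2\Ind\{\bar\zeta>\epsilon/\omega_n\}\big]\to0.
\]
Finally, for fixed indices, $\E f_{n,\bu,\bv,\nu}=O(\rho_n^{1/2})\to0$. Also $g_0(\bx_0+\br_n\circ\bt)\to\sigma^2$ uniformly on bounded sets, so
\[
\E\big[f_{n,\bu,\bv,\nu}f_{n,\bu',\bv',\nu'}\big]\to\sigma^2(1+\Ind\{\nu=\nu'\})\frac{\lambda(\bu\wedge\bu',\bv\wedge\bv')}{w(\bu,\bv)w(\bu',\bv')}.
\]
This is the covariance of $(G_\nu/w)_{\nu\le L}$. The limit supplied by Lemma~\ref{lem:VW} is continuous in $(\bu,\bv)$, so it has the law of this process.
\end{proof}

Call $y\in\BB$ \emph{regular} if it is continuous and
\begin{equation}\label{eq:regular}
\sup_{\bv}F^y(\bu,\bv)=+\infty\ \text{ for all }\bu\in\partial\cQ,\qquad
\inf_{\bu}F^y(\bu,\bv)=-\infty\ \text{ for all }\bv\in\partial\cQ.
\end{equation}

\begin{lemma}\label{lem:minmax}
Let $y$ be regular and $l\in\{1,2,3\}$.
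\begin{itemize}
\item[{\rm(i)}] $\Phi^{(l)}(y)$ is finite, and $\Phi_n^{(l)}(y_n)\to\Phi^{(l)}(y)$ whenever $\|y_n-y\|_w\to0$.
\item[{\rm(ii)}] If $y'$ is regular and $y<y'$ on $\cD$, then $\Phi^{(l)}(y)<\Phi^{(l)}(y')$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $F_n=F_n^{y_n}$ and $F=F^y$. We have $|y_n|/\lambda\le\|y_n\|_w\prod_k\{1+(u_k+v_k)^{-1}\}$, which stays bounded when either argument converges to a point of $\cQ^\circ$. Hence Lemma~\ref{lem:bias} and the continuity of $y$ give, for $(\bu_n,\bv_n)\in\cU_n\times\cV_n$,
\begin{equation}\label{eq:three}
F_n(\bu_n,\bv_n)\to
\begin{cases}
F(\bu,\bv),&\text{if }(\bu_n,\bv_n)\to(\bu,\bv)\in\cD,\\
+\infty,&\text{if }\|\bu_n\|\to\infty\text{ and }\bv_n\to\bv\in\cQ^\circ,\\
-\infty,&\text{if }\bu_n\to\bu\in\cQ^\circ\text{ and }\|\bv_n\|\to\infty.
\end{cases}
\end{equation}
Both \eqref{eq:regular} and \eqref{eq:three} are preserved by exchanging $\bu$ with $\bv$ and changing signs, so it is enough to treat $l=1$.

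Let $\psi_n(\bu)=\max_{\bv\in\cV_n}F_n(\bu,\bv)$ and $\psi(\bu)=\sup_{\bv}F(\bu,\bv)>-\infty$. By continuity, this supremum may be taken over $\cQ^\circ$. Using grid points $\bv_n$ that converge to an arbitrary $\bv\in\cQ^\circ$ in \eqref{eq:three}, we get
\begin{equation}\label{eq:lower}
\liminf\psi_n(\bu_n)\ge\psi(\bu)\ \text{ if }\bu_n\to\bu\in\cQ,\qquad
\psi_n(\bu_n)\to\infty\ \text{ if }\|\bu_n\|\to\infty.
\end{equation}

For the upper bound, fix $\bu\in\cQ^\circ$, take grid points $\bu_n\to\bu$, and let $\bv_n$ maximize $F_n(\bu_n,\cdot)$. By \eqref{eq:lower} and the last case of \eqref{eq:three}, $\bv_n$ is bounded. Along any subsequence with $\bv_n\to\bv$, we have $\psi_n(\bu_n)\to F(\bu,\bv)\le\psi(\bu)$. Together with \eqref{eq:lower}, this shows that the supremum $\psi(\bu)$ is attained and that $\psi_n(\bu_n)\to\psi(\bu)$. Since $\psi=\infty$ on $\partial\cQ$,
\[
\limsup\Phi_n^{(1)}(y_n)\le\inf_{\cQ^\circ}\psi=\Phi^{(1)}(y)<\infty.
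\]

For the lower bound, let $\bu_n$ minimize $\psi_n$. By the upper bound and \eqref{eq:lower}, $\bu_n$ is bounded. Along any subsequence with $\bu_n\to\bu$,
\[
\liminf\Phi_n^{(1)}(y_n)\ge\psi(\bu)\ge\Phi^{(1)}(y).
\]
This proves the convergence. It also shows that $\Phi^{(1)}(y)=\psi(\bu)$ is finite, so that $\bu\in\cQ^\circ$.

For (ii), take $\bu\in\cQ^\circ$ attaining the infimum in $\Phi^{(1)}(y')$, and then $\bv$ maximizing $F^y(\bu,\cdot)$. Then $\Phi^{(1)}(y)\le F^y(\bu,\bv)<F^{y'}(\bu,\bv)\le\Phi^{(1)}(y')$.
\end{proof}

No measurability problem arises in applying the lemma to random functions. In $C(\cQ^2)$, with locally uniform convergence, the requirement that $\sup_{\bv}F^y(\bu,\bv)>a$ for all $\bu$ in a given compact set is an open condition on $y$. So the regular functions form a Borel set, and $\Phi^{(l)}=\lim\Phi_n^{(l)}$ is Borel on it.

\begin{lemma}\label{lem:gauss}
The process $G$ is almost surely regular, and $\P(W^{(l)}=z)=0$ for all $z\in\RR$ and $l=1,2,3$.
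\end{lemma}

\begin{proof}
Only the law of $G$ matters, so we may write $G=\sqrt2\sigma H$, where $H(\bu,\bv)=\mathbb{W}(\Ind_{[-\bu,\bv]})$ for a white noise $\mathbb{W}$ on $\RR^d$. The function $h(\bt)=\exp(-\sum_k|t_k|)$ has unit norm in $\LL_2(\RR^d)$. With $Z=\mathbb{W}(h)$, Gaussian regression gives
\begin{equation}\label{eq:split}
H=H^\circ+Z\mu,\qquad\mu(\bu,\bv)=\int_{[-\bu,\bv]}h,
\end{equation}
where $Z$ is standard normal and independent of the continuous process $H^\circ$. The function $\mu$ is bounded, continuous, and positive on $\cD$.

Fix an integer $c\ge1$, and put
\[
A=\{\bu\in[0,c]^d:u_1=0\},\qquad\bv_i=(1/i,1,\ldots,1),\qquad Y_i=\sqrt i\,\min_{\bu\in A}H(\bu,\bv_i).
\]
Rescaling the first coordinate shows that all $Y_i$ have the law of $Y_1$. In \eqref{eq:split}, $H^\circ(\cdot,\one)$ is bounded on $A$, $\mu(\cdot,\one)\ge\mu(\zero,\one)>0$, and $Z$ exceeds any given level with positive probability. So $\P(Y_1>1)>0$, and
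\[
\P(Y_i>1\text{ infinitely often})\ge\limsup_i\P(Y_i>1)>0.
\]
The restrictions of $\mathbb{W}$ to the slabs $\{1/(j+1)<t_1\le1/j\}$ are independent, and $Y_i$ depends only on those with $j\ge i$. By Kolmogorov's zero-one law, $Y_i>1$ infinitely often almost surely. For such $i$ and all $\bu\in A$,
\[
F^G(\bu,\bv_i)\ge\sqrt2\sigma(1+c)^{1-d}\sqrt i+b(\zero,\one).
\]
Hence, almost surely, $\sup_{\bv}F^G(\bu,\bv)=\infty$ for all $\bu\in A$. Varying $c$ and the distinguished coordinate gives the first half of \eqref{eq:regular}. The second half follows by applying the same argument to $-H(\bv,\bu)$, which has the law of $H$, and $-b(\bv,\bu)$. By Lemma~\ref{lem:clt}, $G\in\BB$, so $G$ is almost surely regular.

Now fix $H^\circ$. By Lemma~\ref{lem:minmax}(ii), there is at most one $s\in\RR$ for which $\sqrt2\sigma(H^\circ+s\mu)$ is regular and is mapped to $z$ by $\Phi^{(l)}$. Since $Z$ has a density and is independent of $H^\circ$, we get $\P(W^{(l)}=z)=0$.
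\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $l$ and $L\ge1$. Lemmas~\ref{lem:clt}, \ref{lem:minmax}(i) and~\ref{lem:gauss}, with the extended continuous mapping theorem (Lemma~\ref{lem:cmt}), give
\begin{equation}\label{eq:joint}
\big(\Phi_n^{(l)}(\xi_{n,\nu})\big)_{\nu\le L}\rightsquigarrow\big(\Phi^{(l)}(G_\nu)\big)_{\nu\le L}.
\end{equation}

We next construct one posterior draw for each $\nu$, omitting $\nu$ from the notation. Take independent $\Gamma_{\bj}\sim\mathrm{Gamma}(\alpha_{\bj},1)$, independent of everything else, and put
\[
V_{\bj}=\Gamma_{\bj}+\sum_{i:\bX_i\in I_{\bj}}\zeta_i,\qquad S=\sum_{\bj}V_{\bj},\qquad\theta_{\bj}=V_{\bj}/S.
\]
Given $\DD_n$, the $V_{\bj}$ are independent $\mathrm{Gamma}(\alpha_{\bj}+N_{\bj},1)$ variables, so $(\theta_{\bj})$ has the posterior law. Let the block $[\bj_1:\bj_2]$ correspond to $(\bu,\bv)\in\cU_n\times\cV_n$, and let $\bar\Gamma[\bj_1:\bj_2]$ be the mean of its $\Gamma_{\bj}$. The block has volume $\rho_n\lambda(\bu,\bv)$, and $n\rho_n\omega_n^2=1$. Hence, almost surely,
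\begin{align*}
\frac Sn\,g[\bj_1:\bj_2]
&=\frac{\sum_i\zeta_i\Ind_{[-\bu,\bv]}(\bT_i)}{n\rho_n\lambda(\bu,\bv)}+\frac Kn\bar\Gamma[\bj_1:\bj_2]\\
&=g_0(\bx_0)+\omega_nF_n^{\xi_n}(\bu,\bv)+\frac Kn\bar\Gamma[\bj_1:\bj_2].
\end{align*}
By Lemma~\ref{lem:prior} and $K\ll n\omega_n$, the last term is $o_{\P}(\omega_n)$ uniformly over these blocks. Taking extrema gives
\[
\frac Sn\,g^{(l)}(\bx_0)=g_0(\bx_0)+\omega_n\Phi_n^{(l)}(\xi_n)+o_{\P}(\omega_n).
\]
The mean and the variance of $S$ both equal $n+\sum_{\bj}\alpha_{\bj}$, so $S/n-1=O_{\P}(K/n+n^{-1/2})=o_{\P}(\omega_n)$. Also $\Phi_n^{(l)}(\xi_n)=O_{\P}(1)$ by \eqref{eq:joint}. Restoring $\nu$, we obtain
\begin{equation}\label{eq:draw}
W_{n,\nu}:=\omega_n^{-1}\big(g_\nu^{(l)}(\bx_0)-g_0(\bx_0)\big)=\Phi_n^{(l)}(\xi_{n,\nu})+o_{\P}(1).
\end{equation}

Let $\Pi_n(z)$ be the posterior probability in the theorem. The $W_{n,\nu}$ are i.i.d.\ given $\DD_n$, and the $\Phi^{(l)}(G_\nu)$ are i.i.d.\ given $H_1$. By \eqref{eq:joint}, \eqref{eq:draw} and the absence of atoms in Lemma~\ref{lem:gauss},
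\[
\E\big[\Pi_n(z)^L\big]=\P\Big(\max_{\nu\le L}W_{n,\nu}\le z\Big)\to\P\Big(\max_{\nu\le L}\Phi^{(l)}(G_\nu)\le z\Big)=\E\big[\P(W^{(l)}\le z|H_1)^L\big].
\]
This holds for every $L$. For random variables with values in $[0,1]$, convergence of all moments implies weak convergence.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:coverage}]
We omit $l$, and first show that $Z_B$ has no atoms. Write $H_i=H_i^\circ+Z_i\mu$, $i=1,2$, as in \eqref{eq:split}, and put $y_s=\sigma(H_1^\circ+H_2^\circ+s\mu)$. Almost surely, $y_s$ is regular for almost every $s$, and $\Phi(y_s)$ is strictly increasing on these $s$. Each of the three functionals satisfies
\[
\inf_{\bu}F^{y_s}(\bu,\one)\le\Phi(y_s)\le\sup_{\bv}F^{y_s}(\one,\bv).
\]
By Lemma~\ref{lem:bias} and $y_0\in\BB$, the continuous function $F^{y_0}(\cdot,\one)$ exceeds $1$ outside a compact set. On that set, $(\mu/\lambda)(\cdot,\one)$ is bounded away from zero. So the left side is positive for large $s$, and similarly the right side is negative for large $-s$. Thus $\Phi(y_s)$ changes sign at a finite point $\tau=\tau(H_1^\circ,H_2^\circ)$, and
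\[
Z_B=\P(Z_2\le\tau-Z_1\,|\,H_1^\circ,Z_1).
\]
The variables $H_1^\circ,H_2^\circ,Z_1,Z_2$ are independent. For fixed $H_1^\circ$, the right side is therefore strictly decreasing in the normal variable $Z_1$, and $Z_B$ has no atoms.

Now $g_0(\bx_0)<Q_{n,\gamma}$ if and only if $\Pi_n(0)<1-\gamma$. By Theorem~\ref{thm:main}, the probability of this event tends to $\P(Z_B\le1-\gamma)$. If $g_0(\bx_0)=Q_{n,\gamma}$, then
\[
|\Pi_n(0)-(1-\gamma)|\le\P(W_{n,1}=0\,|\,\DD_n).
\]
The mean of the right side tends to zero, because $W_{n,1}\rightsquigarrow W$ and $W$ has no atoms. As $Z_B$ has no atoms either, $\P_0(g_0(\bx_0)=Q_{n,\gamma})\to0$. This proves the first assertion, and the second follows by subtraction.
\end{proof}

\appendix
\section{Auxiliary results}\label{sec:appendix}

\begin{lemma}\label{lem:prior}
Let $\Gamma_{\bj}\sim\mathrm{Gamma}(\alpha_{\bj},1)$, $\bj\in[\one:\bJ]$, be independent, with $\alpha_{\bj}\le a_1$. The expectation of $\max\{\bar\Gamma[\bj_1:\bj_2]:\bj_1\preceq\bj_0\preceq\bj_2\}$ is bounded by a constant depending only on $a_1$ and $d$.
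\end{lemma}

\begin{proof}
For $\bmm\in\ZZ_{\ge0}^d$, put $|\bmm|=\sum_km_k$ and
\[
R_{\bmm}=2^{-|\bmm|-d}\sum\{\Gamma_{\bj}:|j_k-j_{0,k}|<2^{m_k}\text{ for all }k\}.
\]
The sum has at most $2^{|\bmm|+d}$ terms, so $\E R_{\bmm}\le a_1$ and $\mathrm{Var}(R_{\bmm})\le a_12^{-|\bmm|}$. For a block containing $\bj_0$ with $q_k$ bins in direction $k$, choose $\bmm$ with $q_k\le2^{m_k}<2q_k$. Since $\Gamma_{\bj}\ge0$, the mean over this block is at most $4^dR_{\bmm}$. Finally,
\[
\E\sup_{\bmm}R_{\bmm}\le a_1+\sum_{\bmm}\E|R_{\bmm}-\E R_{\bmm}|\le a_1+\sqrt{a_1}\sum_{\bmm}2^{-|\bmm|/2}<\infty.\qedhere
\]
\end{proof}

The next statement is the central limit theorem for classes changing with $n$. We give it for VC classes, for which its entropy condition holds by Theorem~2.6.7 of \cite{VW}.

\begin{lemma}[Theorem 2.11.22 of \cite{VW}]\label{lem:VW}
Let $\mathbb{G}_n=\sqrt n(\mathbb{P}_n-P)$ be the empirical process of an i.i.d.\ sample from $P$, and let $(\mathcal{T},\varrho)$ be a totally bounded semimetric space. For each $n$, let $\{f_{n,t}:t\in\mathcal{T}\}$ be a class of measurable functions with measurable envelope $\bar f_n$. Suppose that:
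\begin{itemize}
\item[{\rm(i)}] each class is a union of a fixed number of VC-subgraph classes, with indices bounded in $n$;
\item[{\rm(ii)}] there is a countable subset of $\mathcal{T}$ such that each $t$ is the $\varrho$-limit of points $t_i$ of this subset with $f_{n,t_i}\to f_{n,t}$ pointwise;
\item[{\rm(iii)}] $P\bar f_n^2=O(1)$, and $P\bar f_n^2\Ind\{\bar f_n>\epsilon\sqrt n\}\to0$ for every $\epsilon>0$;
\item[{\rm(iv)}] $\sup\{P(f_{n,s}-f_{n,t})^2:\varrho(s,t)<\delta_n\}\to0$ whenever $\delta_n\downarrow0$;
\item[{\rm(v)}] $Pf_{n,s}f_{n,t}-Pf_{n,s}Pf_{n,t}$ converges for all $s,t\in\mathcal{T}$.
\end{itemize}
Then $(\mathbb{G}_nf_{n,t}:t\in\mathcal{T})$ converges weakly in $\ell^\infty(\mathcal{T})$ to a tight centered Gaussian process with $\varrho$-continuous paths, whose covariance is the limit in {\rm(v)}.
\end{lemma}

\begin{lemma}[Theorem 1.11.1 of \cite{VW}]\label{lem:cmt}
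Let $\mathcal{S}_0$ be a subset of a metric space $\mathcal{S}$. Let $\Psi_n:\mathcal{S}\to\RR^L$ and $\Psi:\mathcal{S}_0\to\RR^L$ satisfy $\Psi_n(y_n)\to\Psi(y)$ whenever $y_n\to y\in\mathcal{S}_0$. If $\xi_n\rightsquigarrow\xi$, where $\xi$ is Borel measurable, separable and takes values in $\mathcal{S}_0$, then $\Psi_n(\xi_n)\rightsquigarrow\Psi(\xi)$.
\end{lemma}

\begin{thebibliography}{99}

\bibitem{BK} A.~B\"ucher and I.~Kojadinovic. A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. \emph{J. Theoret. Probab.}, 32:1145--1165, 2019.

\bibitem{CCJN} M.~D. Cattaneo, G.~F. Cox, M.~Jansson, and K.~Nagasawa. Continuity of the distribution function of the argmax of a Gaussian process. arXiv:2501.13265, 2025.

\bibitem{CG1} M.~Chakraborty and S.~Ghosal. Coverage of credible intervals in nonparametric monotone regression. \emph{Ann. Statist.}, 49:1011--1028, 2021.

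\bibitem{CG2} M.~Chakraborty and S.~Ghosal. Rates and coverage for monotone densities using projection-posterior. \emph{Bernoulli}, 28:1093--1119, 2022.

\bibitem{DengHanZhang} H.~Deng, Q.~Han, and C.-H. Zhang. Confidence intervals for multiple isotonic regression and other monotone models. \emph{Ann. Statist.}, 49:2021--2052, 2021.

\bibitem{Fokianos} K.~Fokianos, A.~Leucht, and M.~H. Neumann. On integrated $L^1$ convergence rate of an isotonic regression estimator for multivariate observations. \emph{IEEE Trans. Inform. Theory}, 66:6389--6402, 2020.

\bibitem{Grenander} U.~Grenander. On the theory of mortality measurement, II. \emph{Skand. Aktuarietidskr.}, 39:125--153, 1956.

\bibitem{Groeneboom} P.~Groeneboom. Estimating a monotone density. In \emph{Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer}, Vol.~II, pages 539--555. Wadsworth, 1985.

\bibitem{HanZhang} Q.~Han and C.-H. Zhang. Limit distribution theory for block estimators in multiple isotonic regression. \emph{Ann. Statist.}, 48:3251--3282, 2020.

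\bibitem{Hoeffding} W.~Hoeffding. The large-sample power of tests based on permutations of observations. \emph{Ann. Math. Statist.}, 23:169--192, 1952.

\bibitem{JofreWets} A.~Jofr\'e and R.~J-B Wets. Variational convergence of bivariate functions: lopsided convergence. \emph{Math. Program.}, 116:275--295, 2009.

\bibitem{TVD} \emph{Limit distribution theory for univariate total variation denoising}. Preprint, arXiv:2612.47023.

\bibitem{LinDunson} L.~Lin and D.~B. Dunson. Bayesian monotone regression using Gaussian process projection. \emph{Biometrika}, 101:303--317, 2014.

\bibitem{Lo} A.~Y. Lo. A large sample study of the Bayesian bootstrap. \emph{Ann. Statist.}, 15:360--375, 1987.

\bibitem{PrakasaRao} B.~L.~S. Prakasa Rao. Estimation of a unimodal density. \emph{Sankhy\=a Ser. A}, 31:23--36, 1969.

\bibitem{Rubin} D.~B. Rubin. The Bayesian bootstrap. \emph{Ann. Statist.}, 9:130--134, 1981.

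\bibitem{VW} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, New York, 1996.

\bibitem{WG} K.~Wang and S.~Ghosal. Bayesian inference for multivariate monotone densities. arXiv:2306.05202, 2023.

\bibitem{WGreg} K.~Wang and S.~Ghosal. Coverage of credible intervals in Bayesian multivariate isotonic regression. \emph{Ann. Statist.}, 51(3), 2023. arXiv:2211.12566.

\bibitem{Ylvisaker} D.~Ylvisaker. A note on the absence of tangencies in Gaussian sample paths. \emph{Ann. Math. Statist.}, 39:261--262, 1968.

\end{thebibliography}

\end{document}
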